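\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\MCV}{\mathrm{MCV}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bfseries\Large A Sharp Dimension Threshold for Weighted Maximum Frequency Selection after Screening}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small\noindent
Liu and Rao stated that sure independence screening, followed on the same data by their weighted maximum frequency (WMF) procedure, is variable selection consistent. We show that this is false and find the dimension at which it fails. Our model is a fixed Gaussian regression padded with independent noise variables. Screening keeps $n^\varrho$ variables, $0<\varrho<1/2$, and WMF is run with the adaptive LASSO on at least polynomially many paired or residual bootstrap samples. If no null variable is correlated with the response, the procedure is consistent in every polynomial dimension. If even one is, there is an explicit exponent $\alpha^*$ with the following property. Among $n^\alpha$ variables, with probability tending to one, the procedure selects the true model when $\alpha<\alpha^*$, and adds to it every retained noise variable when $\alpha>\alpha^*$. For the same range of $\varrho$, we also show that no second stage which ignores the original dimension can have both of the consistency properties claimed for WMF, with and without screening.
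\end{quotation}

\section{Introduction}

We study variable selection in the linear model
\begin{equation}\label{model}
y=X\beta+\varepsilon,
\end{equation}
where $y\in\mathbb{R}^n$, the design $X$ has $p_n$ columns $X_j$, and the errors are independent with variance $\sigma^2$. The target is the true model $\A=\{j:\beta_j\ne0\}$, of size $p_0$.

Many selection methods look for a model that is stable under resampling. Examples are the Bolasso \cite{bach}, stability selection \cite{mb} and the kappa criterion \cite{swf}. The invisible fence \cite{jnr} and ranking-based selection \cite{bcf} compare the resampling frequencies of models of equal size. The weighted maximum frequency (WMF) procedure of Liu and Rao \cite{lr} does this along the adaptive LASSO path \cite{zou}, and weights each frequency by a function of the cross-validation (CV) error. Its rationale is that an overfit model has many interchangeable rivals of the same size, and so cannot be frequent.

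For $p_n>n$, Liu and Rao first reduce the data to $d_n=n^\varrho$ variables by sure independence screening (SIS) \cite{fl}, as \cite{fl,zz} did for other estimators. Their Corollary 6 states that SIS+WMF is consistent under the conditions of \cite{fl} and of their Theorem 3. These conditions allow $\log p_n$ to grow like a power of $n$.

The risks of reusing screened data are known. Ambroise and McLachlan \cite{am} showed that CV after gene selection is optimistic. Fan, Guo and Hao \cite{fgh} quantified how spuriously correlated variables bias the estimate of $\sigma^2$. They split the sample to avoid this, as did Wasserman and Roeder \cite{wr}. These are the closest precedents for our work. Other negative results concern true variables lost by screening \cite{wdr}, the bootstrap distribution of ranks \cite{hm}, and stability selection among correlated proxies \cite{fb}.

None of these results decides whether SIS+WMF is consistent. In our setting the CV bias tends to zero and no true variable is lost. The retained noise variables are also exchangeable, so the rationale of WMF appears to survive. Whether it does depends on the presence of a \emph{decoy}, by which we mean a null variable that is correlated with the response. A decoy passes the screen without any spurious correlation with the errors, whereas every retained noise variable has such a correlation. The model made of $\A$ and \emph{all} the retained noise variables can then have no rival of its own size.

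\emph{Example 1.} Take the first example of \cite{lr}: ten Gaussian predictors with correlations $0.3^{|i-j|}$, $\beta=(3,1.5,0,0,2,0,\dots,0)^T$ and $\sigma=3$. Its seven null variables are decoys. Add independent standard normal predictors up to $p_n=n^\alpha$, keep $n^{1/3}$ variables, and use the adaptive LASSO with $\gamma=1$. With $n$ bootstrap samples, the probability of selecting $\A$ tends to one for $\alpha<\alpha^*\approx8.55$ and to zero for $\alpha>\alpha^*$. Delete the decoys, and it tends to one for every finite $\alpha$. Keep them and fix the number of bootstrap samples, and it tends to zero already for $\alpha\ge2.02$.

Our main result is the exact exponent $\alpha^*$ for fixed Gaussian regressions padded in this way, when $\varrho<1/2$. We know of no earlier sharp dimension threshold for a bootstrap selection rule applied to screened data. The calculation uses the logarithmic calibration of rare and weak signal models \cite{jk}, and a truncation familiar from the random energy model \cite{derrida}. No result of \cite{lr} is used in the proofs.

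Section~\ref{sec:proc} specifies the procedure and the model. Section~\ref{sec:path} describes the solution path, and Section~\ref{sec:mf} the bootstrap frequencies. The threshold is established in Section~\ref{sec:wmf}. Section~\ref{sec:ext} treats variants of WMF and then arbitrary second stages. Proofs are in Appendix~\ref{app}.

\section{The SIS+WMF procedure}\label{sec:proc}

For $\gamma>0$, the adaptive LASSO minimizes
\begin{equation}\label{alasso}
\|y-X\beta\|^2+2\lambda\sum_j\omega_j|\beta_j|,\qquad \omega_j=|\tilde\beta_j|^{-\gamma},
\end{equation}
where $\tilde\beta$ is the least squares estimate. A model is \emph{on the path} if it is the support of the solution for some $\lambda>0$.

\medskip\noindent\textbf{Algorithm 1} (SIS+WMF \cite{lr}).
\begin{enumerate}
\item Keep the $d_n$ columns with the largest $|X_j^Ty|$, and discard the others.
\item Draw $B$ bootstrap samples, by resampling either the pairs or the centered least squares residuals. On each sample compute the weights $\omega_j$ and the path of (\ref{alasso}).
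\item For each $r$, every sample votes for one model of size $r$ on its path, if there is one. Let $M_r$ be a model with the most votes, and $\MF_r$ its number of votes.
\item Return $\hat M=M_{r^*}$, where $r^*$ maximizes $\MF_r\exp\{-\MCV_{M_r}/(c\sigma^2)\}$ over $1\le r<d_n$.
\end{enumerate}

Any fixed rule may be used to choose among several models in step 3. In step 4, $c>0$ is a constant and
\[
\MCV_M=\frac1n\sum_I\|y_I-X_{I,M}\hat\beta_{I^c,M}\|^2 ,
\]
where $I$ runs over $K\ge2$ equal folds chosen independently of the data. The fit $\hat\beta_{I^c,M}$ minimizes (\ref{alasso}) on the rows $I^c$ and columns $M$, with the weights of the full sample. Its penalty may be any number in $[0,\lambda(|M|)]$, where $\lambda(r)$ is the infimum of the penalties at which the full-sample fit has at most $r$ variables. This covers least squares refitting, and also the transition point that \cite{lr} attaches to dimension $r$.

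We keep $\gamma$, $K$, $c$ and $\sigma$ fixed, and assume the following conditions.

\medskip
(C1) The rows of $X$ are i.i.d.\ $N(0,\mathrm{diag}(\Sigma_0,I_{p_n-q}))$, where $\Sigma_0$ is a fixed positive definite $q\times q$ correlation matrix. The errors are Gaussian and independent of $X$. Moreover $\beta=(\beta_0^T,0)^T$ for a fixed $\beta_0\in\mathbb{R}^q$, and no entry of $\Sigma_0\beta_0$ is zero.

(C2) $d_n=\lfloor n^\varrho\rfloor$ with $0<\varrho<1/2$. Also $p_n>n$, $\log p_n/\log n\to\alpha\in[1,\infty]$, and $\log p_n=O(n^\xi)$ for some $\xi<(1-2\varrho)/3$.

(C3) $\log B/\log n\to b\in[0,\infty]$.
\medskip

Write $d=d_n$, $Q=\{1,\dots,q\}$ and $k=d-q$. The decoys form the set $\D=Q\setminus\A$, which may be empty. The variables $j>q$ are the \emph{noise variables}, and $\W$ denotes the $k$ of them with the largest $|X_j^Ty|$. The population coefficient of determination is
\[
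R^2=\frac{\beta_0^T\Sigma_0\beta_0}{\beta_0^T\Sigma_0\beta_0+\sigma^2}\in(0,1).
\]

\begin{remark}
With probability tending to one, SIS retains exactly $\A\cup\D\cup\W$, and ranking by sample correlations retains the same set. See Lemma~\ref{lem:data}.
\end{remark}

\section{The solution path after screening}\label{sec:path}

The Gram matrix $G$ of the retained columns, divided by $n$, is close to $\Sigma=\mathrm{diag}(\Sigma_0,I_k)$. With $x=\sqrt n\tilde\beta$ and $t^{1+\gamma}=\lambda n^{(\gamma-1)/2}$, problem (\ref{alasso}) becomes
\begin{equation}\label{scaled}
\min_{a\in\mathbb{R}^d}\ (a-x)^TG(a-x)+2t^{1+\gamma}\sum_j|a_j|/|x_j|^\gamma ,
\end{equation}
where $a_j=0$ is imposed if $x_j=0$. Let $M(t)$ be the support of the solution. When $\D\ne\emptyset$, define
\begin{gather*}
\Gamma=\Sigma_{\D\D}-\Sigma_{\D\A}\Sigma_{\A\A}^{-1}\Sigma_{\A\D},\qquad
\psi(x_\D)=\max_{j\in\D}\big\{|x_j|^\gamma|(\Gamma x_\D)_j|\big\}^{1/(1+\gamma)},\\
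\nu=\max\{\psi(x_\D):x_\D^T\Gamma x_\D=1\}.
\end{gather*}
The function $\psi$ is continuous and positively homogeneous of degree one. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

\begin{lemma}\label{lem:path}
There are constants $\eta_0>0$ and $C_0\ge1$, depending only on $\Sigma_0$, $\A$ and $\gamma$, such that the following hold for all $t>0$ whenever $\|G-\Sigma\|_\infty\le\eta\le\eta_0$.
\begin{enumerate}
\item[(i)] If $j\in M(t)$, then $t\le C_0|x_j|$. If $j\notin M(t)$, then $|x_j|\le C_0t$.
\item[(ii)] For $j\in\W$, part (i) holds with $1+C_0\eta$ in place of $C_0$.
\item[(iii)] Let $\D\neq\emptyset$, $\min_{\A}|x_j|>0$ and $\chi=C_0\{\eta+(\|x_\D\|/\min_{\A}|x_j|)^\gamma\}\|x_\D\|^{1+\gamma}$. If $M(t)$ meets $\D$, then $t^{1+\gamma}\le\psi(x_\D)^{1+\gamma}+\chi$. Otherwise $t^{1+\gamma}\ge\psi(x_\D)^{1+\gamma}-\chi$.
\end{enumerate}
\end{lemma}

Thus, as $t$ decreases, a noise variable enters near $t=|x_j|$ and the first decoy enters near $t=\psi(x_\D)$. Whether $\A\cup\W$ is on the path is decided by comparing $\psi(x_\D)$ with $\min_{\W}|x_j|$.

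\section{Asymptotic properties of the bootstrap frequencies}\label{sec:mf}

Let $P^*$ denote probability given the data. Let $\pi(M)$ be the $P^*$-probability that a bootstrap sample votes for $M$ at dimension $|M|$. For $\kappa\ge0$, put
\begin{gather}
H(\kappa,\nu)=\max\big\{\nu s_1+s_2+Rs_3:\ s_1^2\le\kappa,\ s_3^2\le\varrho,\ s_1^2+s_2^2+s_3^2\le\kappa+\varrho\big\},\label{H}\\
\alpha^*(\kappa,\nu)=\varrho+\frac{H(\kappa,\nu)^2}{1-R^2}.\label{astar}
\end{gather}

\begin{thm}\label{thm:mf}
Assume (C1) and (C2). Each of the following bounds holds with probability tending to one.
\begin{enumerate}
\item $\pi(\A)\ge1-n^{-2}$.
\item For any fixed $\epsilon>0$, $\pi(M)\le1-n^{-\epsilon}$ for all $M\ne\A\cup\W$ with $p_0<|M|<d$.
\item Let $\D\ne\emptyset$ and $0<\kappa\le1$. For some fixed $\epsilon\in(0,\kappa)$,
\[
1-\pi(\A\cup\W)\ \begin{cases}\le n^{-\kappa-\epsilon}&\text{if }\alpha>\alpha^*(\kappa,\nu),\\ \ge n^{-\kappa+\epsilon}&\text{if }\alpha<\alpha^*(\kappa,\nu).\end{cases}
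\]
\end{enumerate}
\end{thm}

Conditioning on dimension therefore controls every overfit model except one. To read (\ref{H}), measure $\sqrt n\tilde\beta_j$ in units of $\sqrt{2\log n}$. Screening moves a typical member of $\W$ to
\begin{equation}\label{m}
m=\sqrt{(1-R^2)(\alpha-\varrho)},
\end{equation}
and leaves the decoys near zero. Three fluctuations can close this gap. The bootstrap can raise a decoy by $\nu s_1$. It can lower a member of $\W$ by $s_2$. That member can also start $Rs_3$ below $m$ in the original data. The last fluctuation is not resampled, so it must already be present among the $n^\varrho$ retained variables. This gives the constraint $s_3^2\le\varrho$.

\section{The dimension threshold of SIS+WMF}\label{sec:wmf}

In polynomial dimension, the CV weights favor $\A\cup\W$ over $\A$ by a factor of at most $1+O(n^{\varrho-1}\log n)$. This suffices for $\A\cup\W$ to win if the fraction of votes that it loses is of smaller order, and in particular if it loses none of the $B$ votes. The relevant exponent is therefore
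\[
\kappa_b=\min(b,1-\varrho).
\]

\begin{thm}\label{thm:main}
Assume (C1)--(C3) with $b>0$. For both the paired and the residual bootstrap:
\begin{enumerate}
\item if $\D=\emptyset$, then $P(\hat M=\A)\to1$;
\item if $\D\ne\emptyset$ and $\alpha<\alpha^*(\kappa_b,\nu)$, then $P(\hat M=\A)\to1$;
\item if $\D\ne\emptyset$ and $\alpha>\alpha^*(\kappa_b,\nu)$, then $P(\hat M=\A\cup\W)\to1$.
\end{enumerate}
\end{thm}

In the third case the selected model has $d_n-q$ false variables, so its false discovery proportion tends to one. Taking more than $n^{1-\varrho}$ bootstrap samples does not move the threshold.

\begin{corollary}
Suppose in addition that there is exactly one decoy, $\gamma=1$ and $b\ge1-\varrho$. Then the threshold is
\[
\alpha^*=\varrho+\frac1{1-R^2}\times
\begin{cases}2+R^2,&\varrho\ge R^2/(2+R^2),\\[2pt]
\big(R\sqrt\varrho+\sqrt{2(1-\varrho)}\big)^2,&\varrho<R^2/(2+R^2).\end{cases}
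\]
In particular, it does not depend on how weakly the decoy is correlated with the response.
\end{corollary}

\begin{proof}
Here $\psi(x)=\Gamma^{1/2}|x|$, so $\nu=1$, and $\kappa_b+\varrho=1$. On the unit ball, $s_1+s_2+Rs_3$ is maximized at $(1,1,R)/\sqrt{2+R^2}$. This point is feasible in the first case. In the second case the maximum has $s_3^2=\varrho$ and $s_1^2=s_2^2=(1-\varrho)/2$.
\end{proof}

For $\gamma=1$ and any number of decoys, maximizing a product of two linear forms gives $2\nu^2=1+\max_j\{\Gamma_{jj}(\Gamma^{-1})_{jj}\}^{1/2}$. In Example 1, $R^2\approx0.6692$ and $\nu^2\approx1.0472$. Only the last constraint in (\ref{H}) binds, so $\alpha^*=1/3+(1+\nu^2+R^2)/(1-R^2)\approx8.55$.

\begin{remark}
Part 3 contradicts Corollary 6 of \cite{lr}. The conditions of \cite{fl} hold, because the design is Gaussian with bounded spectrum, and the true coefficients and their marginal covariances are fixed and nonzero. Take $\gamma=1$. The growth and error conditions (A2) and (A5) of \cite{lr} then hold for the $d_n$ retained variables. By Lemma~\ref{lem:data}, the design conditions (A1) and (A6) hold with probability tending to one. What the deduction in \cite{lr} overlooks is that the retained design depends on the errors.
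\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Few bootstrap samples, and frozen weights}

In practice $B$ is often a fixed number. One may also compute the weights $\omega_j$ once and reuse them in every bootstrap sample, as the proofs in \cite{lr} do. We call such weights \emph{frozen}. Neither change prevents the failure.

\begin{thm}\label{thm:var}
Assume (C1)--(C3), with $b=0$ allowed, and let $\D\ne\emptyset$. Then $P(\hat M=\A)\to0$ if $\alpha>\alpha^*(\kappa_b,\nu)$. With frozen weights, the same conclusion holds if $\alpha>\alpha^*(\kappa_b,0)$.
\end{thm}

Since $H(0,\nu)^2=(1+R^2)\varrho$, both bounds equal $2\varrho/(1-R^2)$ when $B=n^{o(1)}$. If moreover $2\varrho<1-R^2$, the procedure fails for every sequence $p_n$ allowed by (C2).

\subsection{Arbitrary second stages}

Call a selection rule \emph{blind} if its input is only an $n\times d_n$ matrix and a response. It may be randomized and may know $\sigma$. After screening it receives the retained columns in their original order, but neither their labels nor $p_n$. WMF is blind, and so are BIC, CV and stability selection applied to the reduced data.

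\begin{thm}\label{thm:blind}
Let $0<\varrho<\zeta<1/2$ and $d_n=\lfloor n^\varrho\rfloor$. For every sequence of blind rules $T_n$ there are two sequences of Gaussian linear models, both with $\sigma=1$ and with predictor covariance tending to the identity in spectral norm, of the following forms.
\begin{enumerate}
\item[(a)] There are $d_n$ predictors and two nonzero coefficients. One tends to $1$, and the square of the other is $n^{\zeta-1}/2$.
\item[(b)] There are $p_n$ predictors of unit variance, $\log p_n\asymp n^\zeta$, and $\beta=(1,0,\dots,0)^T$. SIS retains the true variable with probability tending to one.
\end{enumerate}
The error probability of $T_n$ in (a) and that of SIS followed by $T_n$ in (b) have sum at least $1-o(1)$.
\end{thm}

Model (a) satisfies the signal condition $n\min_\A\beta_j^2/d_n\to\infty$ of \cite{lr}, and model (b) satisfies the conditions of \cite{fl}. Hence, for $0<\varrho<1/2$, no blind rule has both of the properties that Theorem 3 and Corollary 6 of \cite{lr} claim for WMF.

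\section{Discussion}

Conditioning on dimension works when null variables can replace one another. Screening divides them into two classes, according to why they were retained, and the boundary between the classes can be stable under the bootstrap. In our model this limits SIS+WMF to polynomial dimension as soon as there is a decoy. Theorem~\ref{thm:blind} shows that a general repair needs more than a new rule for the reduced data. One can supply $p_n$, as the extended BIC \cite{cc} does, or screen on a separate sample \cite{wr,fgh}.

Our results are asymptotic. They do not cover $\varrho\ge1/2$, growing true models, the adaptive Elastic-Net, or the boundary $\alpha=\alpha^*$. For frozen weights and for $b=0$ we have proved only the failure side.

\appendix
\section{Proofs}\label{app}

By rescaling, assume $\sigma=1$. Positive constants $C$ and $c_1$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

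\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $a$ solve (\ref{scaled}), and put $\delta=x-a$, $h=G\delta$ and $f=(G-\Sigma)\delta$. The KKT conditions say that $|h_j||x_j|^\gamma\le t^{1+\gamma}$ and $a_jh_j\ge0$, with equality in the first relation when $a_j\ne0$. If $|x_j|>t$, then $\delta_jh_j\le t|\delta_j|$. If $|x_j|\le t$, then $\delta_jh_j\le x_jh_j\le t|h_j|$.

Let $J$ be $Q$ or a singleton in $\W$. Since $h_J=\Sigma_{JJ}\delta_J+f_J$,
\begin{equation}\label{block}
c_1\|\delta_J\|^2\le\delta_J^T(h_J-f_J)\le Ct(\|\delta_J\|+\|f_J\|)+\|\delta_J\|\|f_J\|.
\end{equation}
So $\|\delta_J\|\le C(t+\|f\|_\infty)$. As $\|f\|_\infty\le\eta\|\delta\|_\infty$, for small $\eta_0$ we obtain
\[
\|\delta\|_\infty+\|h\|_\infty\le Ct,\qquad\|f\|_\infty\le C\eta t.
\]
An active $j$ has $t^{1+\gamma}\le Ct|x_j|^\gamma$, and an inactive $j$ has $x_j=\delta_j$. This proves (i).

For $j\in\W$ we have $x_j+f_j=a_j+h_j$. If $j$ is active and $|x_j|<t$, then $|a_j+h_j|\ge|h_j|>t$, so $|x_j|\ge t-C\eta t$. If $j$ is inactive and $|x_j|>t$, then $|h_j|<t$, so $|x_j|\le t+C\eta t$. This proves (ii).

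For (iii), eliminating $\delta_\A$ gives
\[
h_\D=\Gamma\delta_\D+f',\qquad f'=f_\D+\Sigma_{\D\A}\Sigma_{\A\A}^{-1}(h_\A-f_\A).
\]
We may assume $t\le C\|x_\D\|$. In the first assertion this follows from (i), and the second is trivial unless $t\le\psi(x_\D)$. Using the KKT bound on $h_\A$, we get $\|x_\D\|^\gamma\|f'\|\le\chi$ for large $C_0$. If $a_\D=0$, then $\Gamma x_\D=h_\D-f'$, which gives the second assertion. If $a_\D\ne0$, then
\[
0<a_\D^T\Gamma a_\D=a_\D^T(\Gamma x_\D+f'-h_\D).
\]
Hence some active $j\in\D$ has $|h_j|<|(\Gamma x_\D)_j|+|f'_j|$. Multiplying by $|x_j|^\gamma$ gives the first assertion.
\end{proof}

We next describe the retained data. Put
\[
L=\log n,\quad\ell=\sqrt{2L},\quad U=\sqrt{2\log p_n},\quad\tau=\sqrt{1-R^2},\quad\eta=CdUL/\sqrt n .
\]
By (C2), $\eta U$ tends to zero at a polynomial rate.

Let $e=y/\|y\|$. Given $(X_Q,\varepsilon)$, the variables $X_j^Te$, $j>q$, are i.i.d.\ $N(0,1)$ and independent of the projections of the $X_j$ on $e^\perp$. Changing the sign of a column changes no selected model. So, listing $\W$ in random order, we may write
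\begin{equation}\label{rep}
X_j=u_je+(I_n-ee^T)Z_j,\qquad j\in\W.
\end{equation}
Here the $u_j$ are the $k$ largest of $p_n-q$ absolute standard normal variables, the $Z_j$ are i.i.d.\ $N(0,I_n)$, and $u$, $Z_\W$ and $(X_Q,\varepsilon)$ are independent. The matrix $Z=(X_Q,Z_\W)$ has i.i.d.\ $N(0,\Sigma)$ rows. The variables
\[
g_j=Z_j^T(I_n-ee^T)\varepsilon/\|(I_n-ee^T)\varepsilon\|,\qquad j\in\W,
\]
are i.i.d.\ $N(0,1)$ and independent of $u$.

Until the proof of Theorem~\ref{thm:blind}, $X$ denotes the matrix of the columns $Q\cup\W$. For a nonempty union $I$ of folds, let $G^I=X_I^TX_I/n$ and $z^I=X_I^T\varepsilon_I/\sqrt n$. We omit $I$ for the whole sample. Let $\theta=\sqrt n\beta$ and $\hat\theta=\sqrt n\tilde\beta$. Let $v$ equal $\tau u$ on $\W$ and zero on $Q$.

\begin{lemma}\label{lem:data}
Under (C1) and (C2) there are events $\Omega_n$, with $P(\Omega_n)\to1$, on which the following hold uniformly.
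\begin{enumerate}
\item[(a)] Ranking by $|X_j^Ty|$, or by absolute sample correlation, retains $Q\cup\W$.
\item[(b)] $\|G^I-\frac{|I|}n\Sigma\|_\infty\le\eta$, $\|z^I\|_\infty\le CU$, $\|z^I_Q\|\le\log\ell$, and $\|z^I-\frac{|I|}nv\|\le\sqrt d\log\ell$.
\item[(c)] $\|\hat\theta-\theta\|_\infty\le CU$, $\|\hat\theta_Q-\theta_Q\|\le\log\ell$, and $\hat\theta_j=\tau u_j+Rg_j+o(1)$ for $j\in\W$.
\item[(d)] The minimum and the median of the $\tau u_j/\ell$ tend to the number $m\in(0,\infty]$ in (\ref{m}). Also $\max_j g_j^2/\ell^2\le\varrho+o(1)$ and $\sum_j\exp(g_j^2/2)\le n^{\varrho+o(1)}$.
\item[(e)] When the $\hat\theta_j$, $j\in\W$, are sorted, consecutive values differ by $o(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All statements in this proof hold with probability tending to one.

(a) We have $\max_{j>q}|X_j^Te|\le2U=o(\sqrt n)$, while $|X_j^Te|/\sqrt n$ has a positive limit for $j\le q$. This proves the first claim. Centering $y$ changes $e$ by $O_p(n^{-1/2})$, and all sample standard deviations of the columns are $1+O_p(U/\sqrt n)$. Thus $\sqrt n$ times the sample correlation equals $X_j^Te+O_p(U^2/\sqrt n)$, uniformly in $j>q$. Let
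\begin{equation}\label{F}
F(s)=-\log P(|N(0,1)|>s),\qquad s\ge0.
\end{equation}
Its derivative is increasing and satisfies $s\le F'(s)\le s+1$. The $F(|X_j^Te|)$, $j>q$, are standard exponential. So the gap between their $k$th and $(k+1)$th largest values is exponential with mean $1/k$. The corresponding gap for $|X_j^Te|$ is smaller by a factor of at most $CU$. Since $dU^3/\sqrt n\to0$, the two rankings retain the same set.

(b) The entries of $Z$, $\varepsilon$ and $\sqrt n\,e$ are at most $C\ell$ in absolute value, as are the $Z_j^Te$, $j\in\W$. By (\ref{rep}),
\begin{equation}\label{entry}
\max_{i,j}|X_{ij}-Z_{ij}|\le CU\ell/\sqrt n .
\end{equation}
Together with Bernstein's inequality for $Z_I^TZ_I$, this bounds each entry of $G^I-\frac{|I|}n\Sigma$ by $CUL/\sqrt n$. For $j\in\W$, $z_j^I$ is $u_je_I^T\varepsilon_I/\sqrt n$ plus a variable that, given $(X_Q,\varepsilon,u)$, is centered normal with variance at most $\|\varepsilon\|^2/n$. Moreover $e_I^T\varepsilon_I/\sqrt n=\frac{|I|}n\tau+O_p(n^{-1/2})$, and $z_Q^I=O_p(1)$. The remaining bounds follow.

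(c) For the whole sample, the normal variable above is $g_j\{R+O_p(n^{-1/2})\}$. Also $\hat\theta-\theta=G^{-1}z$ and $\|G^{-1}-\Sigma^{-1}\|_\infty\le C\eta$. Now use $\eta U\to0$.

(d) For finite $\alpha$, the number of noise variables with $|X_j^Te|>s\ell$ is binomial with mean $n^{\alpha-s^2+o(1)}$. For $\alpha=\infty$ its mean exceeds every power of $n$. This gives the first claim. The second is a union bound. The third follows from Markov's inequality, since $E[\exp(g_j^2/2);|g_j|\le\ell]\le\ell$.

(e) Condition on the $(k+1)$th largest absolute value. The $u_j$ are then i.i.d.\ standard normal variables truncated from below. So the $\tau u_j+Rg_j$ are i.i.d., with a log-concave density and variance at most one. Such a density is at least $12^{-1/2}$ at its median \cite[Proposition 4.1]{bobkov}. If $F_0$ is its distribution function, then $-\log(1-F_0)$ and $-\log F_0$ are convex. Their slopes are therefore at least $3^{-1/2}$ in absolute value, to the right and to the left of the median respectively. Each function maps the sample to a standard exponential sample. The spacings of such a sample are exponential with means $1,1/2,1/3,\dots$, so the largest is $O_p(1)$. Every gap in the original sample has at least half its length on one side of the median. Hence the largest gap is $O_p(1)$, and (c) completes the proof.
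\end{proof}

Let $G^*$ and $\theta^*$ be the bootstrap versions of $G$ and $\hat\theta$. Let $x_i^T$ be the rows of $X$, $\hat\varepsilon_i$ the residuals, $\bar\varepsilon$ their mean, and $J_1,\dots,J_n$ the resampled indices. Then $G^*(\theta^*-\hat\theta)=w$, where
\[
w=n^{-1/2}\sum_ix_{J_i}\hat\varepsilon_{J_i}\quad\text{(paired)},\qquad
w=n^{-1/2}\sum_ix_i(\hat\varepsilon_{J_i}-\bar\varepsilon)\quad\text{(residual)}.
\]
Put $V_j=w_j/\ell$ for $j\in\W$, and $Y=\Gamma^{1/2}(\Sigma^{-1}w)_\D/\ell$. The vector $Y$ is omitted when $\D=\emptyset$.

\begin{lemma}\label{lem:boot}
The events $\Omega_n$ can be chosen so that the following also hold uniformly on them.
\begin{enumerate}
\item[(a)] There is an event $\E$ with $P^*(\E)\ge1-n^{-2}$ on which $\|G^*-\Sigma\|_\infty\le\eta$, $\|\theta^*-\hat\theta\|_\infty\le C\ell$, and
\[
\theta_\D^*/\ell=\Gamma^{-1/2}Y+o(1),\qquad\theta_j^*/\ell=\hat\theta_j/\ell+V_j+o(1)\quad(j\in\W).
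\]
\item[(b)] Let $S$ be a fixed nonempty set and $\iota=\inf_{s\in S}\|s\|^2$. Uniformly over distinct $i,j\in\W$, the probability $P^*\{(Y,V_i,V_j)\in S\}$ is at least $n^{-\iota-o(1)}$ if $S$ is open, and at most $n^{-\iota+o(1)}$ if $S$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:data}(c), $\max_i|\hat\varepsilon_i-\varepsilon_i|\le Cd\ell U/\sqrt n$. Under $P^*$ the summands of $w$ are independent, with entries bounded by $CL/\sqrt n$. They have mean zero, which in the paired case is the identity $X^T\hat\varepsilon=0$. The covariance of $w$ is
\[
n^{-1}\sum_ix_ix_i^T\hat\varepsilon_i^2\qquad\text{or}\qquad G\cdot n^{-1}\sum_i(\hat\varepsilon_i-\bar\varepsilon)^2 .
\]
Both equal $\Sigma+o_p(1)$ uniformly over entries. For the first, replacing $X$ by $Z$ and $\hat\varepsilon$ by $\varepsilon$ costs $O(dUL^2/\sqrt n)=o(1)$, by (\ref{entry}). Chebyshev's inequality and a union bound then apply, because $d^2=o(n)$.

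Bernstein's inequality gives $\|w\|_\infty\le C\ell$. Hoeffding's inequality bounds the entries of $G^*-G$ by $CL^{3/2}/\sqrt n$. For large $C$, both bounds hold with $P^*$-probability at least $1-n^{-2}$. They imply $\|\theta^*-\hat\theta-\Sigma^{-1}w\|_\infty\le C\eta\ell=o(1)$, and (a) follows.

Since $(\Sigma^{-1})_{\D\D}=\Gamma^{-1}$, the vector $\ell(Y,V_i,V_j)$ has covariance equal to the identity up to $o(1)$. For fixed $s$, the independent summands of $Ls^T(Y,V_i,V_j)$ are uniformly $o(1)$. A Taylor expansion gives
\[
\log E^*\exp\{Ls^T(Y,V_i,V_j)\}=L\|s\|^2/4+o(L).
\]
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} yields the large deviation bounds with speed $L$ and rate $\|s\|^2$. They hold along every sequence of data sets in $\Omega_n$ and of pairs $i,j$, and hence uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Work on $\Omega_n$. On $\E$ we apply Lemma~\ref{lem:path} to $G^*$ and $x=\theta^*$. There $\min_\A|\theta_j^*|\ge c_1\sqrt n$, $\|\theta_\D^*\|\le C\ell$ and $\max_\W|\theta_j^*|\le CU$. In particular $\chi=o(\ell^{1+\gamma})$.

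\emph{Part 1.} As $U=o(n^{1/4})$, Lemma~\ref{lem:path}(i) gives $M(t)\subseteq\A$ for $t\ge n^{1/4}$ and $M(t)\supseteq\A$ for $t\le n^{1/4}$. So on $\E$ the path contains $\A$ and no other model of size $p_0$.

\emph{Part 2.} By the same inclusions, $\pi(M)\le n^{-2}$ if $|M|>p_0$ and $M\not\supseteq\A$. Every other model under consideration falls in one of the three cases below. Fix $\epsilon_1>0$.

Suppose first that $M$ contains some but not all of $\W$. By Lemma~\ref{lem:data}(e), there are $i\in\W\cap M$ and $j\in\W\setminus M$ with $|\hat\theta_i-\hat\theta_j|=o(\ell)$. On
\[
\E\cap\{|V_i|<\epsilon_1,\ \mathrm{sgn}(\hat\theta_j)V_j>2\epsilon_1\}
\]
we have $|\theta_j^*|\ge|\theta_i^*|+\epsilon_1\ell/2$. If $M$ were on the path, Lemma~\ref{lem:path}(ii) would give $|\theta_j^*|\le|\theta_i^*|+C\eta U$. So it is not.

Suppose next that there are $i\in\D\cap M$ and $j\in\D\setminus M$. Require $\Gamma^{-1/2}Y$ to lie at distance less than $\epsilon_1/(4C_0^2)$ from $\epsilon_1$ times the $j$th coordinate vector. On $\E$ this gives $|\theta_j^*|>C_0^2|\theta_i^*|$, and Lemma~\ref{lem:path}(i) excludes $M$.

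Suppose finally that $M=\A\cup\D$ with $\D\neq\emptyset$. Take $i\in\D$ and $j\in\W$. Require $\|\Gamma^{-1/2}Y\|<\epsilon_1/(2C_0^2)$ and $\mathrm{sgn}(\hat\theta_j)V_j>\epsilon_1$. Again $|\theta_j^*|>C_0^2|\theta_i^*|$ on $\E$.

In each case Lemma~\ref{lem:boot} gives $1-\pi(M)\ge n^{-4\epsilon_1^2-o(1)}-n^{-2}$, uniformly in $M$. Since $\epsilon_1$ is arbitrary, part 2 follows.

\emph{Part 3.} Write $H=H(\kappa,\nu)$, so that $\alpha-\alpha^*$ has the sign of $m-H$. Put $\Psi=\psi(\theta_\D^*)$ and $T=\min_\W|\theta_j^*|$. For any fixed $\epsilon_1>0$, on $\E$,
\begin{align}
T\ge\Psi+\epsilon_1\ell&\ \Longrightarrow\ \text{the sample votes for }\A\cup\W,\label{yes}\\
T\le\Psi-\epsilon_1\ell&\ \Longrightarrow\ \A\cup\W\text{ is not on the path}.\label{no}
\end{align}
For (\ref{yes}), let $t_0=\Psi+\epsilon_1\ell/2$. Lemma~\ref{lem:path} gives $M(t)\subseteq\A\cup\W$ for $t\ge t_0$ and $M(t)\supseteq\A\cup\W$ for $t\le t_0$. For (\ref{no}), the equality $M(t)=\A\cup\W$ would force $\Psi-o(\ell)\le t\le(1+C_0\eta)T$.

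Let $m>H$. Choose $\Lambda>1$ and $\epsilon_1>0$ with $\Lambda H+2\epsilon_1<m$, and put $\bar g_j=|g_j|/\ell$. On $\E$,
\[
\Psi/\ell\le\nu\|Y\|+o(1),\qquad\theta_j^*/\ell\ge\Lambda H+2\epsilon_1-R\bar g_j-|V_j|-o(1).
\]
If $T<\Psi+\epsilon_1\ell$, then $\nu\|Y\|+|V_j|+R\bar g_j>\Lambda H$ for some $j$. The point $(\|Y\|,|V_j|,\bar g_j)/\Lambda$ must then violate a constraint in (\ref{H}). By Lemma~\ref{lem:data}(d), it does not violate the second one. Therefore
\begin{align}
1-\pi(\A\cup\W)&\le n^{-2}+P^*\{\|Y\|^2\ge\Lambda^2\kappa\}+\sum_{j\in\W}P^*\{\|Y\|^2+V_j^2\ge\Lambda^2(\kappa+\varrho)-\bar g_j^2\}\notag\\
&\le n^{-2}+n^{-\Lambda^2\kappa+o(1)}+n^{-\Lambda^2(\kappa+\varrho)+o(1)}\sum_{j\in\W}\exp(g_j^2/2)\notag\\
&\le n^{-2}+n^{-\Lambda^2\kappa+o(1)}.\label{upper}
\end{align}
Here we used Lemma~\ref{lem:boot}(b) for complements of balls. By monotonicity, that bound is uniform over bounded radii. This proves the upper bound.

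Now let $m<H$. Choose positive $s_1,s_2,s_3$ that satisfy the constraints in (\ref{H}) strictly, with $\nu s_1+s_2+Rs_3>m$. Shrinking $(s_2,s_3)$ if necessary, we may also assume $s_2+Rs_3\le m$. Put $3\epsilon_1=\nu s_1+s_2+Rs_3-m$, and let $\epsilon_2>0$ be small.

Consider the $j\in\W$ for which $u_j$ is at most the median and $|g_j/\ell+s_3|\le\epsilon_2$. Given $u$, their number is binomial with mean $n^{\varrho-(s_3-\epsilon_2)^2+o(1)}$. So, with probability tending to one, we can pick $N=\lceil n^{a}\rceil$ of them, where $a=\min(\varrho-s_3^2,s_2^2)$. Let $Y_0$ be a unit vector with $\psi(\Gamma^{-1/2}Y_0)=\nu$. For each chosen $j$, define
\[
E_j=\{\|Y-s_1Y_0\|<\epsilon_2,\ |V_j+s_2|<\epsilon_2\}.
\]
If $\epsilon_2$ is small enough, then on $\E\cap E_j$,
\[
\Psi/\ell\ge\nu s_1-\epsilon_1,\qquad|\theta_j^*|/\ell\le m-s_2-Rs_3+\epsilon_1=\nu s_1-2\epsilon_1 .
\]
Thus (\ref{no}) applies. By Lemma~\ref{lem:boot}(b), for distinct chosen $i$ and $j$,
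\[
n^{-s_1^2-s_2^2-o(1)}\le P^*(E_j)\le n^{-s_1^2-s_2^2+C\epsilon_2},\qquad
P^*(E_i\cap E_j)\le n^{-s_1^2-2s_2^2+C\epsilon_2}.
\]
Since $N\le2n^{s_2^2}$, the Cauchy--Schwarz inequality gives
\[
P^*\Big(\bigcup_jE_j\Big)\ge\frac{\{\sum_jP^*(E_j)\}^2}{\sum_{i,j}P^*(E_i\cap E_j)}\ge n^{a-s_1^2-s_2^2-C\epsilon_2-o(1)}.
\]
Finally, $s_1^2+s_2^2-a=\max(s_1^2+s_2^2+s_3^2-\varrho,\ s_1^2)<\kappa$. Taking $\epsilon_2$ small and subtracting $P^*(\E^c)\le n^{-2}$ proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:cv}
Let $\Delta_M=n\MCV_M-\|\varepsilon\|^2$. On $\Omega_n$, uniformly in $M$:
\begin{enumerate}
\item[(a)] $\Delta_M\ge c_1n$ if $M\not\supseteq\A$, and $|\Delta_M|\le CdU^2$ if $M\supseteq\A$;
\item[(b)] $\Delta_\A\ge-C(\log\ell)^2$;
\item[(c)] $\Delta_{\A\cup\W}\le-c_1dL$ if $m>R\sqrt\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a fold $I$. Extend $\hat\beta_{I^c,M}$ by zeros, and put $\delta=\sqrt n\hat\beta_{I^c,M}-\theta$. The fold contributes
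\begin{equation}\label{fold}
\delta^TG^I\delta-2\delta^Tz^I
\end{equation}
to $\Delta_M$. By Lemma~\ref{lem:data}(b), the eigenvalues of $G^I$ and $G^{I^c}$ lie in $[c_1,C]$, and $z^I$ and $z^{I^c}$ have norm at most $CU\sqrt d=o(\sqrt n)$. If $M\not\supseteq\A$, then $\|\delta\|\ge c_1\sqrt n$, which gives the first part of (a). If $M=\A$, then (\ref{fold}) is at least $-C\|z_\A^I\|^2$, which gives (b).

Let $M\supseteq\A$, and let $\mu$ be $n^{(\gamma-1)/2}$ times the penalty of the fit. The KKT conditions give
\begin{equation}\label{cvkkt}
G^{I^c}_{MM}\delta_M=z_M^{I^c}-h,\qquad|h_j|\le\mu|\hat\theta_j|^{-\gamma},\qquad\delta_jh_j\ge0\quad(j\in M\setminus\A).
\end{equation}
By Lemma~\ref{lem:path}(i), the full-sample fit is supported in $\A$ at $t=CU$. So $\mu\le(CU)^{1+\gamma}$ and $\|h_\A\|\le CU$. Multiplying (\ref{cvkkt}) by $\delta_M^T$ gives $\|\delta\|\le CU\sqrt d$. This completes (a).

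In case (c), Lemma~\ref{lem:data} gives $\min_\W|\hat\theta_j|\ge c_1\ell$ and $\|v\|^2\ge c_1dL$. The full-sample fit contains no decoy at $t=2C_0\log\ell$. So $\mu\le(2C_0\log\ell)^{1+\gamma}$ and $\|h\|_\infty=o(1)$. Since $\Sigma v=v$, equation (\ref{cvkkt}) and Lemma~\ref{lem:data}(b) give $\|\delta-v\|=o(\|v\|)$. Hence (\ref{fold}) equals $-(1+o(1))\|v\|^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi_r=\MF_r/B$. The procedure maximizes
\[
S_r=\log\phi_r-\Delta_{M_r}/(cn).
\]
We first record a bound on the Monte Carlo error. Suppose that $\pi(M)\le1-\delta$ for all $M$ of size $r$. Two independent samples vote for the same model with probability $\sum_M\pi(M)^2\le1-\delta$. Split the samples into $\lfloor B/2\rfloor$ pairs. Every pair that does not agree contains a sample that does not vote for $M_r$. By Chernoff's bound,
\begin{equation}\label{mc}
P^*(\phi_r>1-\delta/5)\le\exp(-c_1B\delta).
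\end{equation}

The statements below hold with probability tending to one. By part 1 of Theorem~\ref{thm:mf} and Markov's inequality, $M_{p_0}=\A$ and $\phi_{p_0}\ge1-n^{-3/2}$. By Lemma~\ref{lem:cv},
\[
-CdU^2/n\le S_{p_0}\le C(\log\ell)^2/n,\qquad S_r\le-c_1\quad(r<p_0).
\]
Fix $0<\epsilon<\min(b,1/2)$, and note that $dU^2/n=o(n^{-1/2})$. Part 2 of Theorem~\ref{thm:mf}, (\ref{mc}) and a union bound give
\[
S_r\le-n^{-\epsilon}/5+CdU^2/n<S_{p_0}\qquad(p_0<r<d,\ r\ne p_0+k).
\]
If $\D=\emptyset$, then $p_0+k=d$ is not a candidate, and part 1 follows.

Let $\D\ne\emptyset$ and $r=p_0+k$. If $\alpha<\alpha^*(\kappa_b,\nu)$, parts 2 and 3 of Theorem~\ref{thm:mf} allow $\delta=n^{-\kappa_b+\epsilon}$ in (\ref{mc}), for some $\epsilon>0$. Here $B\delta\to\infty$, because $\kappa_b\le b$. Also $dU^2/n=O(n^{\varrho-1}L)=o(\delta)$, because $\kappa_b\le1-\varrho$. So $S_r<S_{p_0}$, which proves part 2.

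If $\alpha>\alpha^*(\kappa_b,\nu)$, then $1-\pi(\A\cup\W)\le n^{-\kappa_b-\epsilon}$ for some $\epsilon>0$. When $b\le1-\varrho$, a union bound shows that all $B$ samples vote for $\A\cup\W$. When $b>1-\varrho$, Markov's inequality shows that all but a fraction $n^{\varrho-1}$ do. Since $m>H\ge R\sqrt\varrho$, Lemma~\ref{lem:cv}(c) applies, and
\begin{equation}\label{win}
S_r\ge c_1dL/n-2n^{\varrho-1}>C(\log\ell)^2/n.
\end{equation}
Hence $S_r>S_{p_0}$ and $\hat M=\A\cup\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
If $b>0$, let $\kappa=\kappa_b$. If $b=0$, choose $\kappa>0$ so small that the assumed inequality for $\alpha$ holds with $\kappa$ in place of $\kappa_b$. This is possible because $H$ is continuous at $\kappa=0$, by compactness.

It suffices to show that $1-\pi(\A\cup\W)\le n^{-\kappa-\epsilon}$ for some $\epsilon>0$. Indeed, (\ref{win}) then follows as before, and by Lemma~\ref{lem:cv}(b) it excludes $\hat M=\A$. For recomputed weights, the bound is part 3 of Theorem~\ref{thm:mf}.

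For frozen weights, repeat the derivation of (\ref{upper}) with $\nu=0$. It gives $P^*(T<\epsilon_1\ell)\le n^{-\kappa-\epsilon}$ for some $\epsilon_1,\epsilon>0$. Also $\min_\W|\hat\theta_j|\ge c_1\ell$, since $m>R\sqrt\varrho$. We show that every sample in $\E\cap\{T\ge\epsilon_1\ell\}$ votes for $\A\cup\W$.

Define $\delta$, $h$ and $f$ as in the proof of Lemma~\ref{lem:path}, for $G^*$ and $x=\theta^*$. Put $\mu=t^{1+\gamma}$ and $\mu'=\mu n^{-\gamma/2}$. The KKT bound is now $|h_j||\hat\theta_j|^\gamma\le\mu$, with equality for active $j$. We have $\delta_jh_j\le|\theta_j^*||h_j|$ for $j\notin\A$, and $\delta_jh_j\le C\mu'|\delta_j|$ for $j\in\A$. Thus (\ref{block}) holds with $t$ replaced by $\ell+\mu'$ for $J=Q$, and by $U$ for a singleton. Consequently
\[
\|f\|_\infty\le C\eta(U+\mu')=o(1+\mu'),\qquad\|\delta_Q\|+\|h_Q\|\le C(\ell+\mu').
\]
Let $\mu_0=\ell^{1+\gamma/2}$. An active decoy forces $\mu\le C(\ell+\mu')(\log\ell)^\gamma$, and hence $\mu<\mu_0$. Now let $\mu\le\mu_0$. An inactive $j\in\A$ would have $|\theta_j^*|\le C\ell$. An inactive $j\in\W$ would have $|\theta_j^*|\le\mu_0(c_1\ell)^{-\gamma}+o(1)=o(\ell)$. Both are impossible. So the support is contained in $\A\cup\W$ for $\mu\ge\mu_0$, and contains it for $\mu\le\mu_0$.
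\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
We use Le Cam's method with two mixtures, one of which is over the number of predictors. Put $a=n^{\zeta/2}$, $\rho=6a/\sqrt n$ and $\delta=a/\sqrt{2n}$. Let $x_1,N_0,N_2,\dots,N_d$ be independent standard normal variables. In both models, a row satisfies
\[
x_j=\rho x_1+\sqrt{1-\rho^2}\,N_j,\qquad2\le j<d.
\]
For model (a), set $y=x_1+(1-\delta^2)^{-1/2}N_0$ and $x_d=\pm\delta y+N_d$, with the same sign in all rows. Given the predictors, $y$ is normal with mean $(1-\delta^2)x_1\pm\delta x_d$ and variance one. For model (b), set $y=x_1+N_0$ and append $N$ independent standard normal predictors. In both models the covariance is within $O(\rho\sqrt d+\rho^2d)=o(1)$ of the identity.

Choose the sign in (a) uniformly at random. In (b), let $N=\lceil\exp F(A)\rceil$, where $F$ is given by (\ref{F}) and $A$ is an $N(a,1)$ variable conditioned to lie in $[a/2,2a]$. Every possible value of $N$ has $\log N\asymp n^\zeta$. Uniformly over these values, with probability tending to one, all appended columns have $|X_j^Te|\le3a$. On the other hand, $X_1^Te=(1+o_p(1))\sqrt{n/2}$, and $X_j^Te=(3\sqrt2+o_p(1))a$ uniformly in $2\le j<d$. So SIS retains the first $d-1$ columns and the best appended column, which we call $X_d$.

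We claim that the two mixed laws of $(X_1,\dots,X_d,y)$ are at total variation distance $o(1)$. The laws of $(X_1,\dots,X_{d-1},y)$ have Kullback--Leibler divergence $O(n\delta^4)=o(1)$. Given these variables, in both mixtures $X_d$ is $\pm ue$ plus an independent standard Gaussian vector in $e^\perp$, with an independent uniform sign. In (a), $u\sim N(\delta\|y\|,1)$, and $\delta\|y\|-a=o_p(1)$. In (b), $u$ is the largest of $N$ absolute standard normal variables. It remains to show that this last law is within $o(1)$ of $N(a,1)$.

Given $N$, the variable $F(u)$ is the maximum of $N$ standard exponential variables. By Scheff\'e's lemma, $F(u)-\log N$ converges in total variation to a standard Gumbel variable $\Xi$. Also $\log N-F(A)\to0$ uniformly. Hence the law of $F(u)$ is within $o(1)$ of that of $F(A)+\Xi$, with $\Xi$ independent of $A$.

The density of $F(A)$ at the point $F(s)$ is a bounded constant times $\exp\{-(s-a)^2/2\}/F'(s)$, for $s\in[a/2,2a]$. The factor $1/F'$ is monotone and at most $2/a$. So this density has variation $O(1/a)$ as a function on the line, and a shift by $x$ changes it by $O(|x|/a)$ in $L_1$. Averaging over $\Xi$ shows that $F(A)+\Xi$ is within $O(1/a)$ of $F(A)$. As $F$ is injective, the law of $u$ is within $o(1)$ of that of $A$, and so of $N(a,1)$. This proves the claim.

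A correct answer contains the last column in (a) and omits it in (b). By the claim, the two average error probabilities have sum at least $1-o(1)$. For each $n$, choose the sign and the value of $N$ with the largest error probability.
\end{proof}

\end{document}
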